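# Robust convex programs without constraint qualifications admit a convergent oracle algorithm only in dimension at most two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential optimality conditions characterize the solutions of robust convex programs without any constraint qualification. We ask whether an algorithm can produce the sequences they describe. Our algorithms access finite convex worst-case functions through an exact oracle, may be randomized, and have unlimited computing power. We prove that an algorithm converging to a solution of every solvable program in $\mathbb R^n$ exists if and only if $n\le 2$. For $n\ge3$, every algorithm fails even to approach the optimal value, with probability as close to one as we please, on some solvable robust linear program with a compact convex uncertainty set and a $C^\infty$ worst-case constraint. In an infinite-dimensional separable Banach space this happens on a program with a unique solution. Finally, in $\mathbb R^n$ with $n\ge3$, a class of programs defined by the growth of the sequential Lagrange multipliers has a convergent algorithm if and only if one function dominates all the admitted growth rates.

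*2020 Mathematics Subject Classification.* 90C25, 90C17, 90C46, 90C60.

*Key words and phrases.* Robust convex optimization, sequential optimality conditions, constraint qualification, stopping criterion, oracle algorithm.

## 1. Introduction

Consider the uncertain convex program

$$\inf_{x\in X}\{f(x,u): g(x,v)\le0\},\tag{UP}$$

where $X$ is a separable Banach space, $f(\cdot,u)$ and $g(\cdot,v)$ are convex, and the parameters are only known to lie in sets $\mathcal U$ and $\mathcal V$. Its robust counterpart is

$$\inf_{x\in X}\{F(x):G(x)\le0\},\qquad F:=\sup_{u\in\mathcal U}f(\cdot,u),\quad G:=\sup_{v\in\mathcal V}g(\cdot,v).\tag{RP}$$

We assume throughout that $F$ and $G$ are finite and continuous. Ordinary convex programs correspond to finite sets $\mathcal U$ and $\mathcal V$.

Without a constraint qualification, a solution need not have a Lagrange multiplier. In reflexive spaces it always has a sequence of approximate multipliers [9, 10, 16]. Sisarat, Wangkeeree and Lee [15] extended this principle to perturbation functions that are concave in the uncertain parameter, with no compactness assumption on the uncertainty set. They characterize a robust solution $a$ by sequences of scenarios, points $x_k\to a$ and subgradients with vanishing residuals. One reason given for such conditions, in [15] and in the nonlinear programming literature [1], is that they justify stopping criteria. This raises a basic question.

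*The sequences exist for every solvable program. Can an algorithm find them? More modestly, does any algorithm converge on every convex program that has a solution?*

Earlier results concern particular methods or particular accuracy requirements. The proximal method of multipliers converges when a saddle point exists [13]. Douglas–Rachford splitting has weaker guarantees under strong duality alone [14], and augmented Lagrangian methods are studied without constraint qualifications in [2]. Bolte and Pauwels [7] give smooth convex problems on which several classical methods fail to converge. The lower bounds of Nemirovski and Yudin [11] count the steps needed for approximate feasibility and optimality. Bastounis, Hansen and Vlačić [4] show that minimizers cannot in general be computed to a prescribed accuracy from inexact data. To our knowledge, it has not been decided whether convergence in the limit is possible with exact data.

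We answer the question for the oracle model of Definition 2.1.

1. For solvable programs in $\mathbb R^n$, one algorithm converges whenever the feasible set has dimension $0$, $1$ or $n$ (Theorem 4.1). For each dimension from $2$ to $n-1$, no algorithm does, even on robust linear programs with $C^\infty$ worst-case constraint (Theorem 3.1). A universally convergent algorithm therefore exists exactly when $n\le2$.
2. In infinite-dimensional separable spaces, no algorithm finds the optimal value of all such linear programs, even when the solution is unique (Theorem 3.1).
3. In $\mathbb R^n$ with $n\ge3$, a class defined by growth rates of the sequential multipliers has a convergent algorithm exactly when these rates have a common bound (Theorem 4.2).

Thus sequential conditions become a basis for algorithms when they come with a rate, and in general not otherwise. The negative results concern oracle access. They do not apply to semialgebraic programs, for instance (Remark 4.1). The positive results make no claim of efficiency.

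Several ingredients have classical sources. Hiding an instance from an algorithm goes back to [11]. Our category argument is related to locking sequences and probabilistic learners in inductive inference [5, 12]. The smoothing is modelled on Kuiper's norm on $c_0$ (see [8]). The sufficiency part of Theorem 4.2 is Tikhonov regularization with matched parameters [17], and its necessity part is in the spirit of Bakushinskii's veto for inverse problems [3].

The paper is organized as follows. Section 2 describes the model. Section 3 proves the impossibility theorem and its consequence for stopping criteria. Section 4 constructs convergent algorithms and proves the characterization by multiplier growth.

## 2. Preliminaries

We write $B_j$ for the closed ball of radius $j$ about the origin and put $G_+:=\max\{G,0\}$. The space $\mathbb R^n$ carries the Euclidean norm and the standard basis $e_1,\dots,e_n$. The feasible set, optimal value and solution set of (RP) are denoted by $C$, $p$ and $S$. The program is *solvable* if $S\ne\emptyset$.

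We call (RP) a *smooth robust linear program* if $F\in X^*$, the function $G$ is of class $C^\infty$, and

$$G(x)=\max\{\langle v,x\rangle-b:(v,b)\in\mathcal V\}$$

for a norm compact convex set $\mathcal V\subset X^*\times\mathbb R$.

**Lemma 2.1** ([9, Theorem 3.2], [15, Theorem 3.2]). *Let $X=\mathbb R^n$ and $a\in C$. Then $a\in S$ if and only if, for every $\varepsilon>0$, there is $\lambda\ge0$ such that*

$$F(x)+\lambda G(x)\ge F(a)-\varepsilon(1+\|x-a\|)\qquad\forall x\in X.\tag{2.1}$$

To obtain this form, let $\phi(x,y):=F(x)$ if $G(x)\le y$, and $\phi(x,y):=+\infty$ otherwise. The cited theorems say that $a\in S$ if and only if there are $\varepsilon_k\to0$ and $(x_k^*,-\lambda_k)\in\partial_{\varepsilon_k}\phi(a,0)$ with $x_k^*\to0$. This inclusion forces $\lambda_k\ge0$ and gives (2.1) with $\varepsilon=\max\{\varepsilon_k,\|x_k^*\|\}$. Conversely, (2.1) gives optimality on letting $\varepsilon\to0$.

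For a solvable program in $\mathbb R^n$, let $a$ be its solution of least norm. We define the *multiplier profile*

$$m(\varepsilon):=\inf\{\lambda\ge0:\text{(2.1) holds}\}<\infty .$$

It is bounded if a Lagrange multiplier exists.

**Definition 2.1.** A *query* is a pair $(z,j)\in X\times\mathbb N$. Its *answer* consists of the germs of $F$ and $G$ at $z$, together with the restrictions of $F$ and $\max\{G,1/j\}$ to $B_j$.

An *algorithm* consists of a probability space $(\Theta,\mathbb P)$ and arbitrary rules. These determine the $k$-th query from $\theta\in\Theta$ and the first $k-1$ answers, and an output $x_k\in X$ from $\theta$ and the first $k$ answers. We only require that, for each pair $(F,G)$, solvable or not, the query points and outputs be measurable in $\theta$.

A method that makes finitely many queries per iteration is covered by repeating its current iterate. So is a method with a tolerance and a stopping rule: run it with tolerances $1,1/2,1/3,\dots$ and output the points it returns.

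**Remark 2.1.** The oracle supplies all existing derivatives. For a smooth robust linear program it therefore supplies the worst-case scenario at $z$.

It also solves the usual proximal penalty and augmented Lagrangian subproblems exactly when $G\ge0$ is smooth on $\mathbb R^n$, as it is in Theorem 3.1. Indeed, consider minimizing $H+\varphi\circ G$, where $H$ and $\varphi$ are known and differentiable, $H$ is strongly convex, and $\varphi$ is convex and nondecreasing. If the minimizer of $H$ is feasible, it solves the subproblem. Otherwise the solution is infeasible, since $\nabla G=0$ on $C$. It is then found by minimizing $H+\varphi(\max\{G,1/j\})$ over $B_j$ for $j=1,2,\dots$, until the minimizer $x$ satisfies $\|x\|<j$ and $G(x)>1/j$.

The last lemma of this section shows that an algorithm cannot hit an unknown hyperplane. Write $X=Y\times\mathbb R$ and call the last coordinate the *height*. For continuous convex functions, write $G\equiv_jG'$ if

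$$\max\{G,1/j\}=\max\{G',1/j\}\quad\text{on }B_j .$$

This relation becomes stronger as $j$ increases.

**Lemma 2.2.** *Fix $F$, an algorithm, and a countable set $\mathcal G_0$ of continuous convex functions. For all but countably many $h\in\mathbb R$, there is a null set $\Theta_h$ with the following property.*

*Suppose that $\{G\le0\}\subset Y\times\{h\}$ and that, for every $j$, some $G_0\in\mathcal G_0$ satisfies $G_0\equiv_jG$. Then, for all $\theta\notin\Theta_h$ and all $k$, there is $j$ such that $x_k(G',\theta)=x_k(G,\theta)$ whenever $G'\equiv_jG$.*

*Proof.* For $G_0\in\mathcal G_0$ and $k\in\mathbb N$, the height of the $k$-th query point on $G_0$ is a real random variable. These countably many variables have countably many atoms in all. Let $h$ be none of these atoms, and let $\Theta_h$ be the event that one of the variables equals $h$.

Fix $\theta\notin\Theta_h$. We show by induction that the first $k$ answers coincide for all $G'\equiv_jG$, for some $j$. Suppose this holds for $k-1$ and $j$. Then the $k$-th query $(z,i)$ is the same for all $G'\equiv_jG$, including a member of $\mathcal G_0$. Hence $z$ does not have height $h$, and $G(z)>0$.

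Choose $j'\ge\max\{i,j\}$ with $\|z\|<j'$ and $G(z)>1/j'$. If $G'\equiv_{j'}G$, then $G'=G$ near $z$ and $G'\equiv_iG$. So the $k$-th answers coincide as well. $\square$

## 3. Nonexistence of convergent algorithms

We first study constraints that are disclosed one at a time. We then hide the disclosure process inside a single smooth function.

Let $Y$ be a separable Banach space. Let $Y_0$ be a countable $\mathbb Q$-linear subspace of $Y^*$ that separates the points of $Y$. List the functions

$$y\mapsto\langle y^*,y\rangle-r,\qquad y^*\in Y_0\setminus\{0\},\ r\in\mathbb Q,$$

as $\ell_1,\ell_2,\dots$, with each occurring infinitely often. For $\alpha$ in the compact space $\Omega:=\{0,1\}^{\mathbb N}$, put

$$C_\alpha:=\{y\in Y:\ell_j(y)\le0\text{ whenever }\alpha_j=1\}.$$

**Proposition 3.1.** *Let $y_k:\Omega\times\Theta\to Y$, $k\in\mathbb N$, be measurable in $\theta$ and, for all $\theta$ outside one null set, locally constant in $\alpha$. Let $q,L>0$.*

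(i) *Suppose $Y=\mathbb R^m$, $2\le d\le m$ and $F=\langle e_2,\cdot\rangle$. There is $\alpha$ such that $C_\alpha$ is a $d$-dimensional polytope in $[-1,1]^m$ and*

$$\mathbb P\big(y_k(\alpha)\text{ converges to a minimizer of }F\text{ on }C_\alpha\big)<q .$$

(ii) *Under the same assumptions, there is $\alpha$ such that $C_\alpha$ is a $d$-dimensional polyhedron on which $F$ attains its minimum, and*

$$\mathbb P\Big(\limsup_k\big|F(y_k(\alpha))-\min_{C_\alpha}F\big|<L\Big)<q .\tag{3.1}$$

(iii) *Suppose $F\in Y^*$ is not in the linear span of $Y_0$. There is $\alpha$ such that $C_\alpha$ is a polytope on which $F$ has a unique minimizer, and (3.1) holds.*

*Proof.* Put $D:=\mathbb R_+e_1$ in case (ii), and $D:=\{0\}$ otherwise. We consider sets $K=Q+D$, where $Q$ is a nonempty polytope. An affine function is *strict for $K$* if it is negative on $K$ and, in case (ii), strictly decreasing in the direction $e_1$.

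A finite binary word $\tau$ is *compatible* with $K$ if $\ell_j$ is strict for $K$ whenever $\tau_j=1$. For such a word, let $\Omega(\tau,K)$ be the nonempty compact set of all $\alpha$ that extend $\tau$ and have the same property. If $K\subset K'$ and $\tau$ is compatible with $K'$, then

$$\Omega(\tau,K')\subset\Omega(\tau,K).\tag{3.2}$$

*Step 1. The equality $C_\alpha=K$ holds on a residual subset of $\Omega(\tau,K)$.*

Let $y\notin K$, and let $Z$ be the finite-dimensional span of $K\cup\{y\}$. Strong separation gives an affine function on $Z$ that is positive at $y$ and strict for $K$; in case (ii) one first tilts it slightly. These requirements are finitely many strict inequalities, and the restrictions of $Y_0$ are dense in $Z^*$. Hence some $\ell_j$ meets them.

Thus $K$ is the intersection of the half-spaces given by the listed functions that are strict for $K$. Each such function occurs infinitely often in the list, so the sequences $\alpha$ that select it form a dense open subset of $\Omega(\tau,K)$. The claim follows.

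*Step 2. A locking property.*

For a Borel set $T\subset Y$, let $E(\alpha,T)$ be the event that $y_k(\alpha)\in T$ for all large $k$. Suppose that $\mathcal T$ is a finite family of Borel sets, and that every $\alpha\in\Omega(\tau,K)$ with $C_\alpha=K$ satisfies $\mathbb P(E(\alpha,T))>q/2$ for some $T\in\mathcal T$. We claim that there are $T\in\mathcal T$ and an extension $\tau'$ of $\tau$, compatible with $K$, such that

$$\mathbb P(E(\alpha,T))\ge q/2\qquad\text{for every }\alpha\in\Omega(\tau',K).\tag{3.3}$$

Consider the sets

$$\{\alpha\in\Omega(\tau,K):\mathbb P(y_k(\alpha)\in T\ \forall k\ge N)\ge q/2\},\qquad T\in\mathcal T,\ N\in\mathbb N .$$

They are closed. Indeed, if $\alpha^r\to\alpha$, local constancy shows that the upper limit of the events for $\alpha^r$ is contained in the event for $\alpha$, up to a null set; Fatou's lemma then applies. By Step 1 these sets cover a residual set. By Baire's theorem one of them has nonempty relative interior, and so contains some $\Omega(\tau',K)$.

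*Step 3. The induction.*

Suppose the assertion under consideration is false. Then the success probability is at least $q$ for every $\alpha$ whose set $C_\alpha$ is of the stated kind.

We construct sets $K_0\subset K_1\subset\cdots$ of that kind, successively longer words $\tau_0=\emptyset,\tau_1,\dots$, and pairwise disjoint Borel sets $T_i$. The word $\tau_{i+1}$ will be compatible with $K_{i+1}$, and (3.3) will hold for $(T_i,\tau_{i+1},K_i)$.

This yields a contradiction. By (3.2), the nonempty sets $\Omega(\tau_{i+1},K_i)$ decrease. For $\alpha$ in a sufficiently late one, more than $2/q$ disjoint events $E(\alpha,T_i)$ each have probability at least $q/2$.

*Cases (ii) and (iii).* Start with $K_0:=([0,1]^d\times\{0\})+D$ in case (ii), and with $K_0:=\{0\}$ in case (iii). We arrange that $\min_{K_i}F=-2Li$, and put

$$T_i:=\{y:|F(y)+2Li|<L\}.$$

Given $K_i=Q_i+D$ and $\tau_i$, Step 2 with $\mathcal T=\{T_i\}$ yields $\tau_{i+1}$. We next find a point $w$ with $F(w)=-2L(i+1)$ at which all the finitely many functions selected by $\tau_{i+1}$ are negative.

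In case (ii), take $w=se_1-2L(i+1)e_2$ with $s$ large. In case (iii), add to the minimizer of $F$ on $K_i$ a vector on which $F$ equals $-2L$ and the linear parts of the selected functions vanish. Such a vector exists because $F$ is not in their span.

Put $K_{i+1}:=\operatorname{co}(Q_i\cup\{w\})+D$. This set is of the stated kind and is compatible with $\tau_{i+1}$.

*Case (i).* We also keep track of nondegenerate closed intervals $J_i$, with middle thirds $I_i$, and numbers $t_i\in(-1,0]$. They satisfy three conditions:

- $\min_{K_i}F=t_i$;
- the segment $I_ie_1+t_ie_2$ lies in $K_i$;
- every minimizer of $F$ on $K_i$ has its first coordinate in $I_i$.

Start with $K_0:=[0,1]^d\times\{0\}$, $J_0:=[-1,2]$ and $t_0:=0$.

Given the data at stage $i$, choose more than $2/q$ pairwise disjoint nondegenerate closed intervals $H\subset I_i$. If $C_\alpha=K_i$, then with probability at least $q$ the first coordinate of $y_k(\alpha)$ converges to a point of $I_i$. For one of the intervals $H$, the probability that this limit exists and lies in $H$ is less than $q/2$. With probability greater than $q/2$, the first coordinate therefore lies eventually in $J_i\setminus H$.

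Step 2 now gives $\tau_{i+1}$ and one of these intervals, which we call $J_{i+1}$, such that (3.3) holds with

$$T_i:=\{y:\langle e_1,y\rangle\in J_i\setminus J_{i+1}\}.$$

The functions selected by $\tau_{i+1}$ are negative on $I_{i+1}e_1+t_ie_2$. They remain negative on $I_{i+1}e_1+t_{i+1}e_2$ for some $t_{i+1}\in(-1,t_i)$. Let $K_{i+1}$ be the convex hull of this last segment and $K_i$. All the required properties hold, and the sets $T_i$ are disjoint because the $J_i$ decrease. $\square$

For $\beta\in\Omega$ put

$$h_j(\beta):=\sum_{i\le j}\beta_i3^{-i},\qquad h(\beta):=\lim_jh_j(\beta).$$

The map $h:\Omega\to[0,1/2]$ is injective. The inequalities $|z-h_j(\beta)|\le3^{-j}$, $j\in\mathbb N$, hold simultaneously if and only if $z=h(\beta)$.

**Lemma 3.1.** *On $X=Y\times\mathbb R$ there are functions $G_\sigma$, $\sigma=(\alpha,\beta)\in\Omega^2$, with the following properties.*

(a) *$G_\sigma$ is nonnegative and of class $C^\infty$, and it is the maximum of a norm compact convex family of continuous affine functions.*

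(b) *$\{G_\sigma\le0\}=C_\alpha\times\{h(\beta)\}$.*

(c) *For every $j$ there is $r$ such that $G_\sigma\equiv_jG_{\sigma'}$ whenever both components of $\sigma$ and $\sigma'$ agree in their first $r$ digits.*

*Proof.* For $x=(y,z)$, let $\pi_{3j-2},\pi_{3j-1},\pi_{3j}$ be the affine functions

$$c_j\alpha_j\ell_j(y),\qquad c_j\big(z-h_j(\beta)-3^{-j}\big),\qquad c_j\big(h_j(\beta)-z-3^{-j}\big).$$

Choose $c_j>0$, independently of $\sigma$, so that each has the form $\langle v,x\rangle-b$ with $\|v\|,|b|\le2^{-j}$. Let $\xi_i$ be independent random variables with a common $C^\infty$ density $\varrho$ supported in $[1,2]$, and put

$$\widetilde G_\sigma(x):=\mathbb E\sup_i\xi_i\pi_i(x).$$

This function is convex and continuous. Since $\pi_i(x)\to0$, we have

$$0\le\sup_i\pi_i\le\widetilde G_\sigma\le2\sup_i\pi_i .$$

Hence its zero set is $C_\alpha\times\{h(\beta)\}$.

*Dependence on finitely many digits.* Given $R,t>0$, choose $r$ with $2^{-r}(1+R)<t/2$. On $B_R$ we have $\xi_i\pi_i<t/2$ for all $i>3r$. Consequently, if $x\in B_R$ and $\widetilde G_\sigma(x)\ge t$, then $\max_{i\le3r}\pi_i(x)\ge t/2$ and

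$$\widetilde G_\sigma(x)=A_r\big(\pi_1(x),\dots,\pi_{3r}(x)\big),\qquad A_r(w):=\mathbb E\max_{i\le3r}\xi_iw_i .\tag{3.4}$$

The same formula then gives $\widetilde G_{\sigma'}(x)$ for every $\sigma'$ with the same first $r$ digits. By symmetry, the restriction of $\max\{\widetilde G_\sigma,t\}$ to $B_R$ depends only on those digits.

*Smoothness.* The function $A_r$ is $C^\infty$ on $\{w:\max_iw_i>0\}$. Indeed, near a point of this set, the coordinates that are nonpositive at that point do not affect the maximum. In the remaining coordinates,

$$A_r(w)=\int\max_is_i\ \prod_iw_i^{-1}\varrho(s_i/w_i)\,ds,$$

which is smooth in $w$.

Let $\psi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, with $\psi''>0$ on $(0,1)$ and $\psi''=0$ elsewhere. The function $\psi(\widetilde G_\sigma-1/j)$ vanishes on the open set $\{\widetilde G_\sigma<1/j\}$. On the bounded parts of $\{\widetilde G_\sigma>1/(2j)\}$ it is described by (3.4), so it is $C^\infty$ on $X$.

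On $B_j\cap\{\widetilde G_\sigma\ge1/(2j)\}$, the arguments of $A_r$ lie in a compact subset of $\{\max_iw_i>0\}$ that does not depend on $\sigma$. Hence the derivatives of $\psi(\widetilde G_\sigma-1/j)$ of orders $0,\dots,j$ are bounded on $B_j$ by a constant $N_j$ independent of $\sigma$. Define

$$\chi(t):=\sum_{j\ge1}\frac{2^{-j}}{1+N_j}\,\psi(t-1/j),\qquad G_\sigma:=\chi\circ\widetilde G_\sigma .$$

The tails of the series for $G_\sigma$ converge uniformly on bounded sets, together with all derivatives. Thus $G_\sigma\in C^\infty$. The function $\chi$ is a convex increasing bijection of $[0,\infty)$, does not depend on $\sigma$, and is affine on $[2,\infty)$. This proves (b) and (c).

*The uncertainty set.* Write $\pi_i=\langle v_i,\cdot\rangle-b_i$. The sublinear function

$$(x,s)\mapsto\mathbb E\sup_i\xi_i(\langle v_i,x\rangle-b_is)$$

is dominated by the support function of the closed convex hull of the null sequence $2(v_i,b_i)$. That hull is norm compact. Setting $s=1$, we see that $\widetilde G_\sigma$ is the maximum of a compact family of affine functions.

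Finally,

$$G_\sigma=\max_{0\le t\le2}\big[\chi(t)+\chi'(t)(\widetilde G_\sigma-t)\big],\qquad\chi'\ge0 .$$

So $G_\sigma$ is also the maximum of a compact family of affine functions, and hence of its closed convex hull, which is compact. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $q,L>0$, and fix an algorithm in the sense of Definition 2.1.*

(i) *Let $X=\mathbb R^n$ and $2\le d\le n-1$. There is a smooth robust linear program with objective $\langle e_2,\cdot\rangle$, whose feasible set is a $d$-dimensional polytope in $[-1,1]^n$, such that*

$$\mathbb P(x_k\text{ converges to a point of }S)<q .$$

(ii) *Under the same assumptions, there is a solvable smooth robust linear program with the same objective, whose feasible set is a $d$-dimensional polyhedron, such that*

$$\mathbb P\Big(\limsup_k|F(x_k)-p|<L\Big)<q .\tag{3.5}$$

(iii) *Let $X$ be an infinite-dimensional separable Banach space. There is a smooth robust linear program, with a polytope as feasible set and a unique solution, for which (3.5) holds.*

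*Proof.* Write $X=Y\times\mathbb R$, and let $F$ depend on the $Y$-component only. In case (iii), choose $F\in Y^*$ outside the span of $Y_0$. This is possible because $Y^*$ has uncountable algebraic dimension.

Let $\mathcal G_0$ consist of the functions $G_\sigma$ for which $\sigma$ has only finitely many nonzero digits. Since $h$ is injective and $\Omega$ is uncountable, we can fix $\beta$ so that Lemma 2.2 holds for the height $h(\beta)$. By Lemma 3.1(b) and (c), it applies to every $G_{(\alpha,\beta)}$.

Let $y_k(\alpha,\theta)$ be the $Y$-component of the $k$-th output on $G_{(\alpha,\beta)}$. Lemma 2.2 and Lemma 3.1(c) show that $y_k(\cdot,\theta)$ is locally constant for every $\theta\notin\Theta_{h(\beta)}$. The three assertions follow from the corresponding parts of Proposition 3.1. $\square$

The event in (3.5) occurs whenever $\operatorname{dist}(x_k,S)\to0$, and whenever $x_k$ converges weakly to a solution. Any numerical estimate of $p$ can be presented as a value $F(x_k)$, so no such estimate converges on all these programs either.

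Part (i) rules out an algorithm that always produces the sequences of [15, Theorem 3.3], since these converge to a solution. Part (ii) rules out a weaker goal. For differentiable data and $\lambda\ge0$, consider the usual stopping residual

$$\rho(x,\lambda):=\|\nabla F(x)+\lambda\nabla G(x)\|+G_+(x)+\lambda|G(x)| .$$

**Corollary 3.1.** *Let $n\ge3$ and $q>0$. For every algorithm there is a solvable smooth robust linear program in $\mathbb R^n$ with the following property. Outside an event of probability less than $q$, either $(x_k)$ is unbounded, or no multipliers $\lambda_k\ge0$ satisfy $\rho(x_k,\lambda_k)\to0$.*

*Proof.* Take the program of Theorem 3.1(ii), and let $a\in S$. Convexity of $F+\lambda G$ gives

$$F(x)\le p+\rho(x,\lambda)(1+\|x-a\|).$$

If $(x_k)$ is bounded and the residuals tend to zero, then all cluster points are feasible and $\limsup_kF(x_k)\le p$. Thus $F(x_k)\to p$, and (3.5) applies. $\square$

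**Remark 3.1.** For the noncompact uncertainty sets allowed in [15], the worst case may not be available at all. Then even Slater's condition does not help, already for $n\ge2$.

To see this, let $\mathcal V$ be the convex set of finitely supported probability vectors in $\ell^1$. On $Y=\mathbb R^n$ put $g(x,v):=\sum_jv_j\gamma_j(x)$, where $\gamma_j:=\ell_j/\|\nabla\ell_j\|$ if $\alpha_j=1$, and $\gamma_j:=-1$ otherwise. Suppose that a query consists of a scenario $v$ and returns the whole function $g(\cdot,v)$.

Each answer depends on finitely many digits of $\alpha$. Hence Proposition 3.1(i) and (ii) apply with $d=m=n$. The resulting feasible sets contain a ball of some radius $r>0$, and at its centre $G\le-\min\{r,1\}<0$.

## 4. Convergent algorithms and the growth of sequential multipliers

In this section $X=\mathbb R^n$, and $a$ denotes the solution of least norm. Constants in $O(\cdot)$ may depend on the program. We first show that the range of dimensions in Theorem 3.1 is exact.

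**Theorem 4.1.** *There is a deterministic algorithm, using only values of $F$ and $G$, whose outputs converge to $a$ for every solvable program in $\mathbb R^n$ with $\dim C\in\{0,1,n\}$.*

*Proof.* At stage $k$, evaluate $F$ and $G$ on the grid $Z_k:=4^{-k}\mathbb Z^n\cap[-k,k]^n$.

If $\operatorname{co}(Z_k\cap C)$ has nonempty interior, let $x_k$ minimize $F+\|\cdot\|^2/k$ on $Z_k\cap C$.

Otherwise put $\Gamma_k:=\{x\in Z_k:G(x)\le2^{-k}\}$ and $P_k:=\operatorname{co}\Gamma_k$. If $\Gamma_k$ is empty, output $0$. If not, define

$$w_k:=\max_{b,c,d\in P_k}\frac{\operatorname{area}(\operatorname{co}\{b,c,d\})}{(1+\|b\|+\|c\|+\|d\|)^3},\qquad\kappa_k:=\sqrt{w_k}+\frac1k,$$

and let $x_k$ minimize $\Phi_k:=F+\kappa_k\|\cdot\|^2$ on $\Gamma_k$.

*Suppose that $\dim C=n$.* The first rule is used for all large $k$. Shrinking a ball contained in $C$ towards $a$ gives a feasible grid point within $O(4^{-k})$ of $a$. Hence

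$$F(x_k)+\|x_k\|^2/k\le p+\|a\|^2/k+O(4^{-k}).$$

Since $F(x_k)\ge p$, we obtain $F(x_k)\to p$ and $\limsup_k\|x_k\|\le\|a\|$. Therefore $x_k\to a$.

*Suppose that $\dim C\le1$ and $\dim C<n$.* The second rule is always used. As $G$ is locally Lipschitz, for large $k$ the set $\Gamma_k$ contains the vertices of every grid cube that meets $C\cap(a+B_1)$. Thus

$$C\cap(a+B_1)\subset P_k\subset\{G\le2^{-k}\}.$$

We have $w_k\to0$. Indeed, the quotient defining $w_k$ is uniformly small for triples of large norm. Bounded triples accumulate only at triples in $C$, and these are collinear. So $\kappa_k\to0$. Comparison with a grid point next to $a$ gives

$$\Phi_k(x_k)\le\Phi_k(a)+O(4^{-k}).\tag{4.1}$$

Assume that $\|x_k-a\|\ge\delta$ along a subsequence, where $0<\delta\le1$. Let $y_k$ be the point of $[a,x_k]$ at distance $\delta$ from $a$. Then $y_k\in P_k$, and by convexity (4.1) holds with $y_k$ in place of $x_k$. Passing to a further subsequence, $y_k\to y\in S$ with $y\ne a$. Hence $\|y\|>\|a\|$.

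The convex function $F$ equals $p$ on $[a,y]$, so $F\ge p$ on the whole line $\Lambda$ through $a$ and $y$. The triangle with vertices $a,y,y_k$ lies in $P_k$ and has area $\frac\delta2\operatorname{dist}(y_k,\Lambda)$. Therefore $\operatorname{dist}(y_k,\Lambda)=O(w_k)$, and $F(y_k)\ge p-O(w_k)$. Now (4.1) for $y_k$ yields

$$\|y_k\|^2-\|a\|^2\le O\big((w_k+4^{-k})/\kappa_k\big)\to0 .$$

This contradicts $\|y\|>\|a\|$. $\square$

Theorems 3.1 and 4.1 answer the question of the introduction.

**Corollary 4.1.** *If $n\le2$, a deterministic algorithm converges to a solution of every solvable program (RP) in $\mathbb R^n$. If $n\ge3$, no algorithm does so with probability bounded away from zero.*

We next determine which information about the sequential multipliers can replace a constraint qualification. Let $\mathcal M$ be any nonempty family of nonincreasing functions $M:(0,1]\to[1,\infty)$. Denote by $\mathcal P_n(\mathcal M)$ the class of solvable programs in $\mathbb R^n$ such that $m(\varepsilon)=O(M(\varepsilon))$ as $\varepsilon\to0$, for some $M\in\mathcal M$.

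**Theorem 4.2.** *For $n\ge3$ the following assertions are equivalent:*

(i) *some deterministic algorithm, using only values of $F$ and $G$, converges to the solution of least norm for every program in $\mathcal P_n(\mathcal M)$;*

(ii) *some algorithm satisfies $\mathbb P(F(x_k)\to p)>1/2$ for every program in $\mathcal P_n(\mathcal M)$;*

(iii) *there is $M_0:(0,1]\to[1,\infty)$ such that $M(\varepsilon)=O(M_0(\varepsilon))$ as $\varepsilon\to0$, for every $M\in\mathcal M$.*

*The implication (iii)⇒(i) holds for every $n$.*

*Proof.* Clearly (i) implies (ii).

[(iii)⇒(i)]. For $0<\kappa\le1\le\lambda$ and $\eta>0$, let $x(\kappa,\lambda,\eta)$ minimize $F+\lambda G_++\kappa\|\cdot\|^2$ on the grid $\eta\mathbb Z^n\cap[-1/\eta,1/\eta]^n$. Fix $c\in C$. For small $\eta$, comparison with the grid point nearest to $c$ shows that $x=x(\kappa,\lambda,\eta)$ satisfies

$$F(x)+\lambda G_+(x)+\kappa\|x\|^2\le F(c)+\kappa\|c\|^2+O(\lambda\eta).\tag{4.2}$$

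Put

$$\lambda_k:=kM_0(k^{-2}),\qquad x_k:=x\big(1/k,\ \lambda_k,\ 1/(k^2\lambda_k)\big).$$

For a program in $\mathcal P_n(\mathcal M)$ we have $m(k^{-2})<\lambda_k$ for large $k$. By (2.1),

$$F(x_k)+\lambda_kG_+(x_k)\ge p-k^{-2}(1+\|x_k-a\|).$$

Together with (4.2) for $c=a$, this gives

$$\|x_k\|^2\le\|a\|^2+O\big((1+\|x_k\|)/k\big).$$

Hence $\limsup_k\|x_k\|\le\|a\|$. Since $\lambda_k\to\infty$, (4.2) shows that every cluster point is a solution. Thus $x_k\to a$.

[(ii)⇒(iii)]. Denote the first, second and last coordinates of $x$ by $s,t,z$, and let $F(x):=t$. For a nondecreasing sequence $\nu=(\nu_i)$ in $\mathbb N\cup\{\infty\}$ and for $\beta\in\Omega$, put

$$G_{\nu,\beta}(x):=\sup_{i\ge1}\max\Big\{-t-1,\ \ \frac1{\nu_i}\Big(-t-\frac{s}{i+1}\Big),\ \ 2^{-i}\big(|z-h_i(\beta)|-3^{-i}\big)\Big\},$$

where $1/\infty:=0$. Call $\nu$ *terminating* if some $\nu_i$ is infinite.

Let $\mathcal G_0$ consist of the functions $G_{\nu,\beta}$ with $\nu$ terminating and $\beta$ eventually zero. This set is countable. Fix $\beta$ so that Lemma 2.2 holds for the height $h(\beta)$ and the algorithm in (ii), and write $G_\nu:=G_{\nu,\beta}$. The lemma applies to $G_\nu$ for every terminating $\nu$, because the terms involving $z$ tend to zero uniformly in $\beta$ and on bounded sets.

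If $\nu$ is terminating, then $p=-1$, and this value is attained when $s$ is large. Moreover $F+G_\nu\ge-1$, so $m\le1$. The program therefore belongs to $\mathcal P_n(\mathcal M)$.

For $M\in\mathcal M$, put $\nu^M_i:=\lfloor M(1/i)\rfloor$. Feasibility for $G_{\nu^M}$ forces $t\ge0$, so $p=0$ and $a=h(\beta)e_n$. Also,

$$F(x)+\nu_i^MG_{\nu^M}(x)\ge-\frac{s}{i+1}\ge-\frac{\|x-a\|}{i+1}.$$

For $1/(i+1)\le\varepsilon\le1/i$ this gives $m(\varepsilon)\le\nu_i^M\le M(\varepsilon)$. This program too belongs to $\mathcal P_n(\mathcal M)$.

Let $E_N(\nu)$ be the event that $F(x_k)>-1/2$ for all $k\ge N$ when the algorithm is run on $G_\nu$. By (ii), $\mathcal M$ is the union of the sets

$$\mathcal M_N:=\{M\in\mathcal M:\mathbb P(E_N(\nu^M))>1/2\}.$$

We claim that $\Lambda_{N,i}:=\sup\{\nu^M_i:M\in\mathcal M_N\}$ is finite for all $N$ and $i$, with $\sup\emptyset:=0$.

Otherwise, fix $N$ and the least $i$ for which it is infinite. There are $M_r\in\mathcal M_N$ such that the first $i-1$ entries of $\nu^{M_r}$ do not depend on $r$, while $\nu_i^{M_r}\to\infty$. Let $\nu$ consist of these $i-1$ entries followed by $\infty,\infty,\dots$. For each $j$, we have $G_{\nu^{M_r}}\equiv_jG_\nu$ for all large $r$.

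By Lemma 2.2, the upper limit of the events $E_N(\nu^{M_r})$ is contained in $E_N(\nu)$, up to a null set. Fatou's lemma gives $\mathbb P(E_N(\nu))\ge1/2$. But on $G_\nu$ the disjoint event $F(x_k)\to-1$ has probability greater than $1/2$. This contradiction proves the claim.

Finally, put

$$M_0(\varepsilon):=1+\max_{N\le i}\Lambda_{N,i},\qquad i:=\lceil1/\varepsilon\rceil .$$

If $M\in\mathcal M_N$ and $\varepsilon\le1/N$, then $M(\varepsilon)\le M(1/i)\le M_0(\varepsilon)$. This proves (iii). $\square$

**Remark 4.1.** If $F$ and $G$ are semialgebraic, then so is $m$. Hence $m(\varepsilon)=O(\varepsilon^{-N})$ for some $N$ [6, Section 2.6]. The single choice $M_0(\varepsilon)=e^{1/\varepsilon}$ therefore gives convergence on every solvable semialgebraic program, with or without a duality gap.

**Remark 4.2.** Two consequences of (4.2) show the limits of Theorem 3.1.

First, if $S$ is nonempty and bounded, the points $x_k$ constructed above satisfy $\operatorname{dist}(x_k,S)\to0$, for every choice of $M_0$. Indeed, (4.2) with $c=a$ extends by convexity to all points of $[a,x_k]$. So any bounded sequence of such points accumulates only in $S$, and this forces $(x_k)$ itself to be bounded. Thus the solution set in Theorem 3.1(ii) cannot be required to be bounded, in contrast to part (iii).

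Second, two successive limits always suffice. For every solvable program in $\mathbb R^n$,

$$a=\lim_{r\to\infty}\ \lim_{k\to\infty}x(1/r,\,k,\,k^{-2}).$$

To see this, let $c_r$ minimize $F+\|\cdot\|^2/r$ on $C$. By (4.2) with $c=c_r$, the inner sequence is bounded and converges to $c_r$. Moreover $\|c_r\|\le\|a\|$ and $F(c_r)\to p$, so $c_r\to a$. For $n\ge3$, the least number of limits needed to solve all solvable programs is therefore exactly two.

We end with a classical duality gap example. It shows a stopping residual giving the wrong answer, and a rate for the multipliers restoring convergence.

**Example 4.1.** On $\mathbb R^2$, with $x=(s,t)$, let

$$F(x):=e^{t},\qquad G(x):=\max_{\|v\|\le1}\langle v,x\rangle-s=\|x\|-s .$$

Then $C=S=\mathbb R_+e_1$, $a=0$ and $p=1$. The points $x_k=(k^3,-k)$ satisfy

$$\rho(x_k,0)\le e^{-k}+\frac1{2k}\to0 .$$

They eventually pass the residual test at every tolerance, although $F(x_k)\to0\ne p$.

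On the other hand, $t^2\le2\|x\|G(x)$ for all $x$. The arithmetic-geometric mean inequality gives $G(x)/(2\varepsilon)+\varepsilon\|x\|\ge|t|$. Since $e^t\ge1-|t|$, inequality (2.1) holds with $\lambda=1/(2\varepsilon)$. Hence $m(\varepsilon)\le1/(2\varepsilon)$, and the algorithm of Theorem 4.2 with $M_0(\varepsilon)=1/\varepsilon$ converges to the robust solution $0$.

## References

[1] Andreani, R., Haeser, G. and Martínez, J. M., *On sequential optimality conditions for smooth constrained optimization*, Optimization, **60** (2011), 627–641

[2] Andrews, R., Carpentier, J. and Taylor, A., *Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms*, arXiv:2506.22428

[3] Bakushinskii, A. B., *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys., **24** (1984), No. 4, 181–182

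[4] Bastounis, A., Hansen, A. C. and Vlačić, V., *The extended Smale's 9th problem*, arXiv:2110.15734

[5] Blum, L. and Blum, M., *Toward a mathematical theory of inductive inference*, Information and Control, **28** (1975), 125–155

[6] Bochnak, J., Coste, M. and Roy, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998

[7] Bolte, J. and Pauwels, E., *Curiosities and counterexamples in smooth convex optimization*, Math. Program., **195** (2022), 553–603

[8] Bonic, R. and Frampton, J., *Smooth functions on Banach manifolds*, J. Math. Mech., **15** (1966), 877–898

[9] Boţ, R. I., Csetnek, E. R. and Wanka, G., *Sequential optimality conditions in convex programming via perturbation approach*, J. Convex Anal., **15** (2008), No. 1, 149–164

[10] Jeyakumar, V., Lee, G. M. and Dinh, N., *New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs*, SIAM J. Optim., **14** (2003), No. 2, 534–547

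[11] Nemirovski, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983

[12] Pitt, L., *Probabilistic inductive inference*, J. ACM, **36** (1989), 383–433

[13] Rockafellar, R. T., *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., **1** (1976), 97–116

[14] Ryu, E. K., Liu, Y. and Yin, W., *Douglas–Rachford splitting and ADMM for pathological convex optimization*, Comput. Optim. Appl., **74** (2019), 747–778

[15] Sisarat, N., Wangkeeree, R. and Lee, G. M., *Sequential characterizations of robust optimal solutions in uncertain convex programs via perturbation approach*, Carpathian J. Math., **35** (2019), No. 2, 253–262

[16] Thibault, L., *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim., **35** (1997), No. 4, 1434–1444

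[17] Tikhonov, A. N. and Arsenin, V. Y., *Solutions of Ill-Posed Problems*, Winston, Washington, 1977
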